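\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\argmin}{\mathop{{\rm arg}\min}}
\newcommand{\X}{\mathcal X}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\Risk}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\fz}{f_{\mathbf z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\vol}{vol}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Lower bounds for least-square regression with Fredholm kernel:\\ joint widths and the rate $1/l$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Fredholm kernel is built from an inner and an outer kernel, and the error of the resulting regression algorithm has been bounded through their separate capacities. We determine how far such bounds can be improved for each fixed pair of continuous kernels on a compact set. Outputs lie in $[-1,1]$, the marginal distribution is arbitrary, and the approximation error has exponent $\beta\in(0,1]$. We introduce a joint width of the two kernels and prove a minimax lower bound in terms of it, for $l$ labeled points and any number $u$ of unlabeled points. The projected Fredholm algorithm attains this bound in expectation, up to a constant independent of the kernels, when $l+u\ge l^{1/\beta}$. For $\beta=1$ this is no restriction. In the same range, the rate $O(l^{-1})$ is attainable if and only if the input space splits into two parts, with the outer kernel of finite rank on one and the inner kernel of finite rank on the other. If $u/l^{1/\beta}\to\infty$, then $l$ times the minimax risk converges to the smallest possible sum of the two ranks.
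\end{abstract}

\end{frontmatter}

\section{Introduction}\label{section1}

Fredholm learning \cite{que1,que2} fits a function from the space of an ``inner'' kernel $K$ after passing it through an empirical integral operator with an ``outer'' kernel $w$. Tao, Yuan and Song \cite{tao} bounded its error for the least square loss under an approximation condition and two capacity conditions, one for each kernel. Their rate comes arbitrarily close to $O(l^{-1})$ in the most favorable cases, where $l$ is the number of labels. Upper bounds are also known for Fredholm classifiers \cite{gong}. Two questions remain once the kernels have been chosen. What is the best rate for this pair? For which pairs is $O(l^{-1})$ actually reached?

For a single kernel and a given marginal distribution, optimal rates are governed by the eigenvalues of an integral operator \cite{caponnetto,shs,blanchard}. This theory has been applied to spectral transforms of one kernel in semi-supervised learning \cite{zhai}. For the worst marginal, Takhanov \cite{takhanov}, building on Ismagilov \cite{ismagilov}, bounded the eigenvalues by Kolmogorov widths and proved a converse along a subsequence. Janz, Akhavan and Tsybakov \cite{janz} estimated the worst-case effective dimension for several classes of kernels. A Fredholm kernel raises two further difficulties. The marginal enters both the hypothesis space and the norm of the error. Moreover, the rate depends on how the two kernels are placed relative to each other: Section \ref{section5} gives two pairs with identical covering numbers and polynomially different optimal rates.

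We therefore measure the capacity of the pair jointly. For bounded outputs, arbitrary marginals and the approximation condition of \cite{tao} with exponent $\beta$, we prove a lower bound for every pair of continuous kernels, every estimator and every number $u$ of unlabeled points. When $l+u\ge l^{1/\beta}$, the algorithm of \cite{tao} matches it in expectation, with constants that do not depend on the kernels. In that range the rate is $O(l^{-1})$ exactly when a joint rank of $w$ and $K$ is finite. For two Gaussian kernels of fixed widths on a set with nonempty interior in $\mathbb R^d$, it is $l^{-1}(\log l/\log\log l)^d$.

The main tool is a quantitative form of linear matroid intersection. The theorems of Edmonds \cite{edmonds} and Lov\'asz \cite{lovasz} give the largest \emph{rank} of a combination of prescribed rank-one operators; see also \cite{weaver}. We obtain the largest $m$-th \emph{singular value}, for every $m$, up to absolute factors in the value and the index. The proof uses points of maximal volume. This device goes back to Auerbach's lemma and is used for one family of vectors in \cite{naor} and, in greedy form, in \cite{takhanov}. Here we maximize a product of two volumes. Our upper bounds adapt the leave-one-out arguments of \cite{forster,mourtada} to a kernel that depends on the sample.

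Section \ref{section2} recalls the algorithm, and Section \ref{section3} states the main results. They are proved in Section \ref{section4}. Section \ref{section5} computes the rate for concrete kernels, and Section \ref{section6} concludes.

\section{Regression with Fredholm kernel}\label{section2}

Let $\X\subset\mathbb R^d$ be compact and let $\rho$ be a Borel distribution on $\X\times[-1,1]$, with marginal $\rho_\X$ and regression function $f_\rho$. We observe $\mathbf z=\{(x_i,y_i)\}_{i=1}^l$ from $\rho$ and $x_{l+1},\dots,x_{l+u}$ from $\rho_\X$, all independent. Here $l\ge1$ and $u\ge0$. Write $n=l+u$ and $\mathbf x=\{x_i\}_{i=1}^n$. The excess risk of a predictor $g$ is $\|g-f_\rho\|_2^2$, where $\|\cdot\|_2$ is the norm of $L^2_{\rho_\X}$.

The outer kernel $w$ is a continuous real function on $\X^2$, not necessarily symmetric. The inner kernel $K$ is a Mercer kernel with reproducing kernel Hilbert space $(\HK,\|\cdot\|_K)$. We assume $|w|\le1$ and $K(t,t)\le1$, and write $w_t=w(\cdot,t)$ and $K_t=K(\cdot,t)$. Set
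\[
L_wf=\int_\X w_t\,f(t)\,d\rho_\X(t),\qquad L_{w,\mathbf x}f=\frac1n\sum_{i=1}^nw_{x_i}f(x_i).
\]
Least-square regression with Fredholm kernel (LFK) computes
\begin{equation}\label{lfk}
\fz=\argmin_{f\in\HK}\Big\{\frac1l\sum_{i=1}^l\big(y_i-L_{w,\mathbf x}f(x_i)\big)^2+\lambda\|f\|_K^2\Big\}.
\end{equation}
As in \cite{tao}, the predictor is $\pi(L_{w,\mathbf x}\fz)$, where $\pi$ projects values onto $[-1,1]$.

\begin{remark}
The three normalizations lose no generality. Rescaling $y$, $w$ and $K$ changes only the unit of risk, the parameter $\lambda$ and the constants in the assumptions below.
\end{remark}

\section{Minimax bounds}\label{section3}

The analysis in \cite{tao} rests on two assumptions. Let $B_1$ be the unit ball of $\HK$, let $\tilde B_1$ be the absolutely convex hull of $\{w_t:t\in\X\}$, and let $\mathcal N_\infty$ denote covering numbers in the uniform norm. Put
\[
D(\lambda)=\min_{f\in\HK}\big\{\|L_wf-f_\rho\|_2^2+\lambda\|f\|_K^2\big\},
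\]
and let $f_\lambda$ be the minimizer.

\begin{assumption}\label{capacity}
(Capacity) For some $s,p>0$, $\log\mathcal N_\infty(B_1,\varepsilon)=O(\varepsilon^{-s})$ and $\log\mathcal N_\infty(\tilde B_1,\varepsilon)=O(\varepsilon^{-p})$.
\end{assumption}

\begin{assumption}\label{approximation}
(Approximation) $D(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$, where $\beta\in(0,1]$ and $c_\beta>0$ are fixed.
\end{assumption}

Our theorems use only the second one. Let $\mathcal P_\beta$ be the set of all $\rho$ satisfying it, and define
\begin{align*}
\Risk(l,u)&=\inf_{\hat f}\sup_{\rho\in\mathcal P_\beta}\E\|\hat f-f_\rho\|_2^2,\\
\Risk_{\rm LFK}(l,u)&=\inf_{\lambda>0}\sup_{\rho\in\mathcal P_\beta}\E\|\pi(L_{w,\mathbf x}\fz)-f_\rho\|_2^2 .
\end{align*}
The first infimum is over all estimators based on $\mathbf z$ and $\mathbf x$.

For an integer $k\ge0$, the \emph{joint width} of $(w,K)$ is
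\begin{equation}\label{width}
\Delta_k=\sup_\nu\ \inf_{\dim U+\dim V\le k}\ \max_{t\in\X}\ \dist_{L^2_\nu}(w_t,U)\,\dist_{\HK}(K_t,V).
\end{equation}
Here $\nu$ ranges over probability measures on $\X$, and $U\subset L^2_\nu$ and $V\subset\HK$ are linear subspaces. The sequence $\Delta_k$ is nonincreasing and at most $1$. Both distances are taken at the same point $t$, so it is enough that one of the kernels be well approximated there. Set
\[
r_l=\min_{k\ge0}\Big\{\frac kl+\Big(\frac{\Delta_k}{k+1}\Big)^{2\beta}\Big\}.
\]

\begin{theorem}\label{theorem1}
There are constants $c,C>0$, depending only on $c_\beta$, such that for every pair $(w,K)$ as in Section \ref{section2} and all $l\ge1$, $u\ge0$,
\[
c\,r_l\le\Risk(l,u)\le\Risk_{\rm LFK}(l,u)\le C\big(r_l+(l+u)^{-\beta}\big).
\]
If $l+u\ge l^{1/\beta}$, the right-hand side can be replaced by $Cr_l$. The lower bound also holds for estimators that are given $\rho_\X$.
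\end{theorem}

For $\beta=1$ the theorem determines the minimax risk for all kernels and all sample sizes. In that case neither another algorithm nor full knowledge of the marginal improves the worst-case risk of LFK by more than a constant factor. With no capacity condition, $\Delta_k\le1$ gives $r_l\le2l^{-2\beta/(2\beta+1)}$. Under Assumption \ref{capacity} we get the following.

\begin{corollary}\label{corollary1}
Suppose Assumption \ref{capacity} holds, and let $1/q=1/s+1/p$. Then $\Risk_{\rm LFK}(l,u)=O\big(l^{-2\beta/(2\beta+q)}+(l+u)^{-\beta}\big)$.
\end{corollary}

Optimizing $\lambda$ in the proof of \cite[Theorem 1]{tao} gives, with high probability, the exponent $\min\{\frac{2\beta}{2+p},\frac{2\beta}{2\beta+s\beta+s}\}$. The exponent in Corollary \ref{corollary1}, which holds in expectation, is strictly larger for all $s,p,\beta$, even when $u=0$.

We now turn to the rate $O(l^{-1})$. The \emph{joint rank} of the pair is
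\[
\rk(w,K)=\min_{S\subset\X}\big\{\dim\spn\{w_t:t\in S\}+\dim\spn\{K_t:t\notin S\}\big\}.
\]
It is a nonnegative integer or $\infty$.

\begin{theorem}\label{theorem2}
Let $(w,K)$ be any pair as in Section \ref{section2}.
\begin{enumerate}
\item[(a)] For every sequence $u_l$, $\ \liminf_{l\to\infty}l\,\Risk(l,u_l)\ge\rk(w,K)$.
\item[(b)] If $u_l/l^{1/\beta}\to\infty$, then $\lim_{l\to\infty}l\,\Risk(l,u_l)=\rk(w,K)$.
\item[(c)] If $l+u\ge l^{1/\beta}$, then $\Risk_{\rm LFK}(l,u)\le C\rk(w,K)/l$.
\item[(d)] If $\rk(w,K)=\infty$, there is a dense $G_\delta$ set of probability measures $\mu$ on $\X$, in the weak topology, with the following property. For all sequences $u_l$ and all estimators $\hat f_l$, there is a single $\rho\in\mathcal P_\beta$ with $\rho_\X=\mu$ and $f_\rho\in L_w\HK$ such that
\[
\limsup_{l\to\infty}\ l\,\E\|\hat f_l-f_\rho\|_2^2=\infty .
\]
\end{enumerate}
\end{theorem}

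Splitting the sum that defines $L_{w,\mathbf x}f$ according to $S$ shows that the hypothesis space $L_{w,\mathbf x}\HK$ has dimension at most $\rk(w,K)$. So the limiting rate $O(l^{-1})$ of \cite{tao} is reached only when this dimension is bounded over all samples. Part (d) shows that allowing the constant to depend on $\rho$ does not change the conclusion.

\section{Error analysis}\label{section4}

We first relate the joint width and the joint rank to singular values. We then derive lower and upper estimates of the risk.

Write $(a\otimes b)f=\langle b,f\rangle a$, and let $\sigma_1(T)\ge\sigma_2(T)\ge\cdots$ be the singular values of a compact operator $T$. We use the standard inequalities
\begin{equation}\label{weyl}
\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B),\qquad \sigma_{i+j-1}(AB)\le\sigma_i(A)\sigma_j(B).
\end{equation}
We also use the optimality of principal components: for a finite measure $\nu$, a square integrable Hilbert-valued map $v$ and $\dim U\le k$,
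\begin{equation}\label{pca}
\int\dist(v(t),U)^2\,d\nu(t)\ge\sum_{j>k}\sigma_j\Big(\int v(t)\otimes v(t)\,d\nu(t)\Big).
\end{equation}

\subsection{Operator decomposition and its converse}\label{section4.1}

For probability measures $\mu,\nu$ on $\X$, define
\[
T_{\mu,\nu}=\int w_t\otimes K_t\,d\mu(t):\HK\to L^2_\nu,\qquad T_\mu=T_{\mu,\mu}.
\]
Thus $T_{\rho_\X}$ is $L_w$ acting on $\HK$. With $\phi_\mu(x)=\int w(x,t)K_t\,d\mu(t)$ we have
\begin{equation}\label{feature}
T_{\mu,\nu}f(x)=\langle f,\phi_\mu(x)\rangle,\qquad T_{\mu,\nu}^*T_{\mu,\nu}=\int\phi_\mu(x)\otimes\phi_\mu(x)\,d\nu(x).
\end{equation}

\begin{proposition}\label{prop-tail}
For all $\mu,\nu,k$, we have $\sum_{j>k}\sigma_j(T_{\mu,\nu})\le\Delta_k$. Moreover, $\Delta_k=0$ for $k\ge\rk(w,K)$.
\end{proposition}
{\bf Proof}: Let $P,Q$ be the orthogonal projections onto subspaces $U,V$ as in (\ref{width}). For $T=T_{\mu,\nu}$,
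\[
T=\big[PT+(I-P)TQ\big]+\int (I-P)w_t\otimes(I-Q)K_t\,d\mu(t).
\]
The bracket has rank at most $k$. The integral has nuclear norm at most $\max_t\dist(w_t,U)\dist(K_t,V)$. The first claim follows from (\ref{weyl}). For the second, take a set $S$ attaining the joint rank, $U=\spn\{w_t:t\in S\}$ and $V=\spn\{K_t:t\notin S\}$. At each $t$ one of the two distances is zero. $\blacksquare$

For vectors $a_1,\dots,a_N$ in a Hilbert space, let $\hgt_i(a)$ be the distance from $a_i$ to the span of the others.

\begin{lemma}\label{lemma-volume}
Let $H_1,H_2$ be Hilbert spaces and $\gamma>0$.
\begin{enumerate}
\item[(i)] If $a_i\in H_1$ and $b_i\in H_2$ satisfy $\hgt_i(a)\hgt_i(b)\ge\gamma$ for $1\le i\le N$, then
\[
\sigma_j\Big(\sum_{i=1}^Na_i\otimes b_i\Big)\ge\gamma\,\frac{N-j+1}{N},\qquad 1\le j\le N .
\]
\item[(ii)] Let $a:\X\to H_1$ and $b:\X\to H_2$ be continuous. Suppose that
\[
\max_t\dist(a(t),U)\dist(b(t),V)\ge\gamma
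\]
whenever $\dim U<N$ and $\dim V<N$. Then there are $t_1,\dots,t_N\in\X$ such that $a_i=a(t_i)$ and $b_i=b(t_i)$ satisfy the hypothesis of (i).
\end{enumerate}
\end{lemma}
{\bf Proof}: (i) Both families are linearly independent. Their dual bases $a_i^*,b_i^*$, taken in their spans, have norms $1/\hgt_i(a)$ and $1/\hgt_i(b)$. As a map between these spans, $\sum_ia_i\otimes b_i$ has inverse $\sum_ib_i^*\otimes a_i^*$. Bounding the nuclear norm of the inverse gives
\[
\frac{N-j+1}{\sigma_j}\le\sum_{i=1}^N\frac1{\sigma_i}\le\sum_{i=1}^N\|a_i^*\|\,\|b_i^*\|\le\frac N\gamma .
\]

(ii) Let $\vol$ denote the square root of the Gram determinant. Maximize
\[
\vol\big(a(t_1),\dots,a(t_N)\big)\,\vol\big(b(t_1),\dots,b(t_N)\big)
\]
over the compact set $\X^N$. Choosing points one at a time shows that the maximum is at least $\gamma^N>0$. At a maximizer, fix $i$ and let $U,V$ be the spans of the vectors with indices other than $i$. As a function of $t_i$, the objective is a positive multiple of $\dist(a(t_i),U)\dist(b(t_i),V)$. So $t_i$ maximizes this product, and its value $\hgt_i(a)\hgt_i(b)$ is at least $\gamma$. $\blacksquare$

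The next result is a converse to Proposition \ref{prop-tail}. To be useful for lower bounds, it must produce one measure that serves as both $\mu$ and $\nu$, and this measure must have no small atoms.

\begin{proposition}\label{prop-converse}
For every $m\ge1$ there is a finitely supported probability measure $\mu$, each of whose atoms has mass at least $1/(32m)$, such that
\[
\sigma_m(T_\mu)\ge\frac{\Delta_{32(m-1)}}{192\,m}.
\]
\end{proposition}
{\bf Proof}: Put $N_1=16m-15$, $N_2=4m-3$ and $\gamma=0.95\,\Delta_{32(m-1)}$. We may assume $\gamma>0$. Since $2(N_1-1)=32(m-1)$, there is $\nu$ such that $a(t)=w_t\in L_\nu^2$ and $b(t)=K_t$ satisfy the hypothesis of Lemma \ref{lemma-volume}(ii) with $N=N_1$. Let $\mu_1$ be uniform on the resulting points. By Lemma \ref{lemma-volume}(i),
\[
\sigma_{8m-7}(T_{\mu_1,\nu})\ge\frac{\gamma}{2N_1}\ge\frac{\gamma}{32m}=:\varepsilon .
\]

Next we discretize $\nu$. By (\ref{pca}) and (\ref{feature}), every $V\subset\HK$ with $\dim V<N_2$ satisfies
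\[
\max_x\dist(\phi_{\mu_1}(x),V)^2\ge\sum_{j=4m-3}^{8m-7}\sigma_j(T_{\mu_1,\nu})^2\ge N_2\varepsilon^2 .
\]
Choose $N_2$ points whose images under $\phi_{\mu_1}$ span maximal volume. As in the proof of Lemma \ref{lemma-volume}(ii), this volume is positive, and each image has squared distance at least $N_2\varepsilon^2$ from the span of the others. Let $\mu_2$ be uniform on these points. Lemma \ref{lemma-volume}(i), with $a_i=b_i$ equal to these images, and (\ref{feature}) give
\[
\sigma_{2m-1}(T_{\mu_1,\mu_2})^2\ge\varepsilon^2\,\frac{2m-1}{4m-3}\ge\frac{\varepsilon^2}2 .
\]

Finally, let $\mu_3=(\mu_1+\mu_2)/2$. Then $T_{\mu_1,\mu_2}=2T_{\mu_3,\mu_2}-T_{\mu_2}$. Also $\|T_{\mu_3,\mu_2}f\|\le\sqrt2\|T_{\mu_3}f\|$ for all $f$, because $\mu_2\le2\mu_3$. By (\ref{weyl}),
\[
\varepsilon/\sqrt2\le2\sqrt2\,\sigma_m(T_{\mu_3})+\sigma_m(T_{\mu_2}).
\]
Hence $\sigma_m(T_\mu)\ge\varepsilon/(4+\sqrt2)\ge\Delta_{32(m-1)}/(192m)$ for $\mu=\mu_2$ or $\mu=\mu_3$. The atoms of both measures have mass at least $1/(2N_1)\ge1/(32m)$. $\blacksquare$

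For the exact rank we use the matroid intersection theorem \cite{edmonds}. It states that, for two matroids on a finite set $F$ with rank functions $R_1,R_2$, the largest common independent set has size $\min_{S\subset F}\{R_1(S)+R_2(F\setminus S)\}$.

\begin{proposition}\label{prop-rank}
For each integer $1\le m\le\rk(w,K)$, the operator $T_\mu$ has rank at least $m$ for all $\mu$ in a weakly open dense set of probability measures.
\end{proposition}
{\bf Proof}: We claim that there are $t_1,\dots,t_m$ for which both $(w_{t_i})$ and $(K_{t_i})$ are linearly independent. Let $R_1(S)$ and $R_2(S)$ be the dimensions of $\spn\{w_t:t\in S\}$ and $\spn\{K_t:t\in S\}$. If the claim fails, Edmonds' theorem shows that
\[
\mathcal C_F=\{S\subset\X:R_1(S\cap F)+R_2(F\setminus S)\le m-1\}
\]
is nonempty for every finite $F\subset\X$. These sets are closed in the compact space $\{0,1\}^\X$, and $\mathcal C_{F\cup F'}\subset\mathcal C_F\cap\mathcal C_{F'}$. So some $S$ lies in all of them. This gives $\rk(w,K)\le m-1$, a contradiction.

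By the claim, there are $f_1,\dots,f_m\in\HK$ with $f_j(t_i)=\delta_{ij}$, and points $t_1',\dots,t_m'$ with $\det(w(t_i',t_j))\ne0$. Put
\[
\Gamma(\mu)=\det\big(\langle T_\mu f_i,T_\mu f_j\rangle_{L^2_\mu}\big)_{i,j\le m}.
\]
Each entry is the integral of a continuous function against $\mu\otimes\mu\otimes\mu$. Hence $\Gamma$ is weakly continuous, and it is a polynomial along each line segment.

Let $\mu_*=\frac{1-\varepsilon}m\sum_i\delta_{t_i}+\frac\varepsilon m\sum_i\delta_{t_i'}$. As $\varepsilon\to0$, the matrix $(T_{\mu_*}f_j(t_i'))$ tends to the invertible matrix $(w(t_i',t_j)/m)$. So $\Gamma(\mu_*)\ne0$ for some $\varepsilon>0$. On the segment from any $\mu$ to this $\mu_*$, $\Gamma$ has only finitely many zeros. The open set $\{\Gamma\ne0\}$ is therefore dense. $\blacksquare$

\subsection{Estimates from below}\label{section4.2}

Fix a marginal $\mu$. Let $T_\mu e_j=\sigma_j\varphi_j$, with $\sigma_j>0$, be a singular system. The $\varphi_j$ are orthonormal in $L^2_\mu$, and each is bounded. For $g$ with $|g|\le1$ $\mu$-almost everywhere, let $\rho_g$ have marginal $\mu$ and labels $y=\pm1$ with conditional mean $g(x)$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
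\begin{equation}\label{kl}
{\rm KL}(\rho_g\|\rho_{g'})\le\int\frac{(g-g')^2}{1-g'^2}\,d\mu .
\end{equation}
The unlabeled points have the same law under all $\rho_g$, so they add nothing to divergences or to Fisher information.

Any $g\in E_m:=\spn\{\varphi_1,\dots,\varphi_m\}$ equals $T_\mu f$ for some $f$ with $\|f\|_K\le\|g\|_2/\sigma_m$. Using this $f$ or $0$ in the definition of $D$ gives $D(\lambda)\le\|g\|_2^2\min\{1,\lambda/\sigma_m^2\}$. Since $\min\{1,v\}\le v^\beta$,
\begin{equation}\label{member}
g\in E_m,\quad|g|\le1,\quad\|g\|_2^2\le c_\beta\sigma_m^{2\beta}\quad\Longrightarrow\quad\rho_g\in\mathcal P_\beta .
\end{equation}

To find many bounded functions in $E_m$ we use Vaaler's theorem \cite{vaaler}: the intersection of $[-\theta,\theta]^N$ with any $m$-dimensional linear subspace of $\mathbb R^N$ has $m$-dimensional volume at least $(2\theta)^m$.

\begin{proposition}\label{prop-fano}
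Let $\mu$ be finitely supported with atoms of mass at least $1/(32m)$, and let
\[
\eta^2=\min\{1,\ m/(3l),\ c_\beta\,\sigma_m(T_\mu)^{2\beta}\}.
\]
For every $u$ and every estimator $\hat f$, there is $\rho\in\mathcal P_\beta$ with $\rho_\X=\mu$ and $\E\|\hat f-f_\rho\|_2^2\ge\eta^2/51200$.
\end{proposition}
{\bf Proof}: Assume $\eta>0$. Identify $L^2_\mu$ isometrically with $\mathbb R^N$ through $g\mapsto(\mu(\{x\})^{1/2}g(x))_x$. Let $\theta=\eta/\sqrt{32m}$. Every $g\in E_m\cap[-\theta,\theta]^N$ satisfies $|g|\le\eta$ on the support of $\mu$, so $\rho_g\in\mathcal P_\beta$ by (\ref{member}).

Let $\mathcal F$ be a maximal $\varepsilon$-separated subset of $E_m\cap[-\theta,\theta]^N$, where $\varepsilon=\theta\sqrt m/10$. The balls of radius $\varepsilon$ around its points cover that set. Each has $m$-dimensional volume at most $(5\varepsilon/\sqrt m)^m=(\theta/2)^m$. Vaaler's theorem gives $|\mathcal F|\ge4^m$.

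Draw $g$ uniformly from $\mathcal F$. By (\ref{kl}) with $g'=0$, the mutual information between $g$ and the sample is at most $l\eta^2\le m/3$. By Fano's inequality \cite{tsybakov}, every rule for identifying $g$ fails with probability at least
\[
1-\frac{m/3+\log2}{m\log4}\ge\frac14 .
\]
Apply this to the element of $\mathcal F$ nearest to $\hat f$. When this rule fails, $\|\hat f-g\|_2\ge\varepsilon/2$. The average risk is therefore at least $\varepsilon^2/16=\eta^2/51200$. $\blacksquare$

\subsection{Estimates of sample and hypothesis error}\label{section4.3}

Let $(x_0,y_0)$ be an independent test point from $\rho$. LFK is ridge regression with the feature map $\phi$ below. This map depends on the training inputs but not on $x_0$, which prevents a direct leave-one-out argument. We compare it with a symmetric version $\psi$:
\[
\phi(x)=\frac1n\sum_{j=1}^nw(x,x_j)K_{x_j},\qquad\psi(x)=\frac1n\sum_{j=0}^nw(x,x_j)K_{x_j}.
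\]
Write $\phi_i=\phi(x_i)$ and $\psi_i=\psi(x_i)$, so that $\|\psi_i-\phi_i\|_K\le1/n$. Put
\[
G=(\langle\psi_i,\psi_j\rangle)_{i,j=0}^l,\qquad\mathbf y=(y_i)_{i=0}^l,\qquad\mathbf f=(f_\rho(x_i))_{i=0}^l .
\]
The joint law of these arrays is invariant under permutations of $\{0,\dots,l\}$. Let $\hat\mu$ and $\hat\nu$ be the empirical measures of $x_0,\dots,x_n$ and of $x_0,\dots,x_l$. By (\ref{feature}),
\begin{equation}\label{gram}
\sigma_j(G)=(l+1)(1+1/n)^2\sigma_j(T_{\hat\mu,\hat\nu})^2\le8l\,\sigma_j(T_{\hat\mu,\hat\nu})^2 .
\end{equation}

Given $x_0$, the variable $\langle f_\lambda,\psi_0\rangle$ has mean $L_wf_\lambda(x_0)+w(x_0,x_0)f_\lambda(x_0)/n$ and variance at most $\|f_\lambda\|_K^2/n$. By symmetry, for $\lambda\ge1/n$ and $0\le i\le l$,
\begin{equation}\label{hypothesis}
\E\big(\langle f_\lambda,\psi_i\rangle-f_\rho(x_i)\big)^2\le2\|L_wf_\lambda-f_\rho\|_2^2+\frac3n\|f_\lambda\|_K^2\le3D(\lambda).
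\end{equation}

\begin{proposition}\label{prop-lfk}
For every $\rho$, every $k\ge0$ and every $\lambda\ge1/n$,
\[
\E\|\pi(L_{w,\mathbf x}\fz)-f_\rho\|_2^2\le12D(\lambda)+\frac{78}l\Big(k+\frac{2\Delta_k}{\sqrt\lambda}\Big)+\frac3n .
\]
\end{proposition}
{\bf Proof}: Define
\[
B=\sum_{i=1}^l\psi_i\otimes\psi_i+l\lambda I,\qquad\tilde f=B^{-1}\sum_{i=1}^ly_i\psi_i,\qquad H=G(G+l\lambda I)^{-1}.
\]
Let $v=\langle\psi_0,B^{-1}\psi_0\rangle$ and $h=H_{00}$. The Sherman--Morrison formula gives
\begin{equation}\label{loo}
h=\frac v{1+v},\qquad(H\mathbf y)_0=(1-h)\langle\tilde f,\psi_0\rangle+hy_0 .
\end{equation}

We first compare $\fz$ with $\tilde f$. Let $\zeta_i=y_i-\langle\fz,\phi_i\rangle$ for $1\le i\le l$. Comparison with $f=0$ in (\ref{lfk}) gives $\sum_i\zeta_i^2\le l$ and $\|\fz\|_K\le\lambda^{-1/2}$. The normal equation $l\lambda\fz=\sum_i\zeta_i\phi_i$ yields
\[
B(\tilde f-\fz)=\sum_{i=1}^l\zeta_i(\psi_i-\phi_i)-\sum_{i=1}^l\langle\fz,\psi_i-\phi_i\rangle\,\psi_i .
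\]
We have $\|B^{-1/2}\|\le(l\lambda)^{-1/2}$, and $\|B^{-1/2}\sum_{i=1}^l\alpha_i\psi_i\|_K^2\le\sum_i\alpha_i^2$ for all real $\alpha_i$. After applying $B^{-1/2}$, each of the two sums thus has norm at most $\sqrt{l/\lambda}/n\le1$. Therefore $\|B^{1/2}(\tilde f-\fz)\|_K\le2$, and
\[
|\langle\tilde f,\psi_0\rangle-\langle\fz,\phi_0\rangle|\le2\sqrt v+\frac1{n\sqrt\lambda}\le2\sqrt v+n^{-1/2}.
\]
The map $\pi$ is a contraction into $[-1,1]$, and $\min\{1,v\}\le2h$. Hence
\begin{equation}\label{stability}
|\pi(\langle\tilde f,\psi_0\rangle)-\pi(\langle\fz,\phi_0\rangle)|\le2\sqrt{2h}+n^{-1/2}.
\end{equation}

For every real $\alpha$, $|\pi((1-h)\alpha+hy_0)-\pi(\alpha)|\le2h$. This is immediate if $|\alpha|\le1$. If $\alpha>1$, then $(1-h)\alpha+hy_0\ge1-2h$, and the case $\alpha<-1$ is symmetric. Combining this with (\ref{loo}), (\ref{stability}) and $|f_\rho|\le1$, we obtain
\begin{equation}\label{pointwise}
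|\pi(L_{w,\mathbf x}\fz)(x_0)-f_\rho(x_0)|\le|(H\mathbf y-\mathbf f)_0|+5\sqrt h+n^{-1/2}.
\end{equation}

By symmetry, $\E h=\E\tr H/(l+1)$. Given the inputs, the entries of $\mathbf y-\mathbf f$ are independent and centered, with variance at most $1$. Since $\tr H^2\le\tr H$,
\[
\E(H\mathbf y-\mathbf f)_0^2=\frac{\E\|H\mathbf y-\mathbf f\|^2}{l+1}\le\frac{\E\|H\mathbf f-\mathbf f\|^2+\E\tr H}{l+1}.
\]
The vector $H\mathbf f$ is the ridge fit to $\mathbf f$, so
\[
\|H\mathbf f-\mathbf f\|^2\le\sum_{i=0}^l\big(\langle f_\lambda,\psi_i\rangle-f_\rho(x_i)\big)^2+l\lambda\|f_\lambda\|_K^2 .
\]
By (\ref{hypothesis}), its expectation is at most $4(l+1)D(\lambda)$. Squaring (\ref{pointwise}) now bounds the risk by $12D(\lambda)+78\,\E\tr H/l+3/n$.

It remains to bound the trace. We use $\alpha/(\alpha+l\lambda)\le\min\{1,\frac12\sqrt{\alpha/(l\lambda)}\}$ for $\alpha\ge0$. With (\ref{gram}) and Proposition \ref{prop-tail}, this gives $\tr H\le k+2\Delta_k/\sqrt\lambda$. $\blacksquare$

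For the exact constant we drop the penalty and give the test point the label zero, as in the Vovk--Azoury--Warmuth forecaster \cite{vovk,azoury}.

\begin{proposition}\label{prop-sharp}
If $\rk(w,K)<\infty$, then
\[
\Risk(l,u)^{1/2}\le\Big(\frac{\rk(w,K)}{l+1}\Big)^{1/2}+\big(3c_\beta n^{-\beta}\big)^{1/2}.
\]
\end{proposition}
{\bf Proof}: Given a query $x_0$, let $P$ be the orthogonal projection of $\mathbb R^{l+1}$ onto the range of $G$, and predict $\hat f(x_0)=\sum_{j=1}^lP_{0j}y_j$. By (\ref{gram}) and Proposition \ref{prop-tail}, $\tr P\le\rk(w,K)$. We have
\[
\hat f(x_0)-f_\rho(x_0)=(P\mathbf f-\mathbf f)_0+\Big[\sum_{j=1}^lP_{0j}(y_j-f_\rho(x_j))-P_{00}f_\rho(x_0)\Big].
\]
Given the inputs, the bracket has second moment at most $\sum_{j=0}^lP_{0j}^2=P_{00}$. By symmetry, $\E P_{00}\le\rk(w,K)/(l+1)$. The range of $G$ contains $(\langle f_{1/n},\psi_i\rangle)_{i=0}^l$, so symmetry and (\ref{hypothesis}) give $\E(P\mathbf f-\mathbf f)_0^2\le3D(1/n)$. Minkowski's inequality completes the proof. $\blacksquare$

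\subsection{Proofs of the main results}\label{section4.4}

{\bf Proof of Theorem \ref{theorem1}:} Let $b_m=(\Delta_{32(m-1)}/m)^{2\beta}\le1$. By Propositions \ref{prop-converse} and \ref{prop-fano}, there is $c'>0$, depending only on $c_\beta$, such that
\[
\Risk(l,u)\ge c'\min\{m/l,\ b_m\}\qquad\text{for all }m\ge1 .
\]
Each of these bounds uses a single marginal, so it remains valid when the marginal is known. Let $m$ be the least index with $b_m\le m/l$. The bound at $m$ gives $\Risk\ge c'b_m$. The bound at $m-1$ gives $\Risk\ge c'(m-1)/l$, which is trivial if $m=1$. Taking $k=32(m-1)$, for which $k+1\ge m$, we get
\[
r_l\le32(m-1)/l+b_m\le33\,\Risk(l,u)/c' .
\]

For the upper bound, let $k$ attain the minimum in $r_l$. Suppose first that $k\ge1$, and choose
\[
\lambda=\max\{(\Delta_k/(k+1))^2,\ 1/n\}.
\]
Then $k+2\Delta_k/\sqrt\lambda\le5k$ and $D(\lambda)\le c_\beta(r_l+n^{-\beta})$. Proposition \ref{prop-lfk} gives the stated bound. If $n\ge l^{1/\beta}$, then $n^{-\beta}\le1/l\le r_l$.

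Suppose next that $k=0$. Proposition \ref{prop-tail} gives $\|L_wf\|_2\le\Delta_0\|f\|_K$. Hence $\|f_\rho\|_2^2\le2D(\lambda')$ for all $\lambda'>\Delta_0^2$, and so $\|f_\rho\|_2^2\le2c_\beta\Delta_0^{2\beta}=2c_\beta r_l$. Since $|L_{w,\mathbf x}\fz|\le\lambda^{-1/2}$, letting $\lambda\to\infty$ gives $\Risk_{\rm LFK}\le2c_\beta r_l$. $\blacksquare$

\medskip
{\bf Proof of Corollary \ref{corollary1}:} Let $\mu$ be finitely supported. Factor $T_\mu=WJ$, where $J:\HK\to L^2_\mu$ is the restriction map and $W$ is the integral operator of $w$ on $L^2_\mu$. The images of the unit balls under $J$ and $W$ consist of restrictions of functions in $B_1$ and $\tilde B_1$, respectively.

The image of the unit ball under an operator with $\sigma_j>0$ contains a $j$-dimensional ball of radius $\sigma_j$. Covering it takes at least $2^j$ balls of radius $\sigma_j/2$. Assumption \ref{capacity} therefore gives $\sigma_j(J)=O(j^{-1/s})$ and $\sigma_j(W)=O(j^{-1/p})$, uniformly in $\mu$. By (\ref{weyl}) and Proposition \ref{prop-converse}, $\Delta_k=O(k^{1-1/q})$. Thus $r_l=O(l^{-2\beta/(2\beta+q)})$, and Theorem \ref{theorem1} applies. $\blacksquare$

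\medskip
{\bf Proof of Theorem \ref{theorem2}:} (a) Fix an integer $1\le m\le\rk(w,K)$ and $\eta\in(0,1)$. By Proposition \ref{prop-rank}, choose $\mu$ such that $T_\mu$ has rank at least $m$. Let $g_\vartheta=\sum_{j\le m}\vartheta_j\varphi_j$. By (\ref{member}), there is $\varepsilon>0$ such that $|g_\vartheta|\le\eta$ and $\rho_{g_\vartheta}\in\mathcal P_\beta$ for all $\vartheta\in[-\varepsilon,\varepsilon]^m$.

Draw the $\vartheta_j$ independently from a smooth density on $[-\varepsilon,\varepsilon]$ that vanishes at the endpoints and has finite Fisher information $I_0$. The Fisher information of the sample about $\vartheta_j$ is
\[
l\int\frac{\varphi_j^2}{1-g_\vartheta^2}\,d\mu\le\frac l{1-\eta^2}.
\]
The van Trees inequality \cite{gill} bounds the Bayes squared error from below by the reciprocal of the sum of the prior information and the mean sample information. Apply it to the estimator $\langle\hat f,\varphi_j\rangle$ of $\vartheta_j$, conditionally on the other coordinates. By Bessel's inequality,
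\[
\Risk(l,u)\ge\frac m{l/(1-\eta^2)+I_0}\qquad\text{for all }u .
\]
Let $l\to\infty$, then $\eta\to0$, and take the supremum over $m$.

Part (b) follows from (a) and Proposition \ref{prop-sharp}. Part (c) follows from Theorem \ref{theorem1}, since $r_l\le\rk(w,K)/l$ by Proposition \ref{prop-tail}.

(d) The probability measures on $\X$ form a compact metrizable space. By Proposition \ref{prop-rank} and Baire's theorem, $T_\mu$ has infinite rank for all $\mu$ in a dense $G_\delta$ set. Fix such a $\mu$. We follow the usual scheme for individual lower bounds \cite[Chapter 3]{gyorfi}.

Take disjoint index sets $J_m$ with $|J_m|=m$. Choose $l_1<l_2<\cdots$ so large that $\theta_m=1/(4\sqrt{l_m})$ satisfies
\[
\sum_m\theta_m^2\sum_{j\in J_m}\sigma_j^{-2}\le\min\{c_\beta,1/4\}.
\]
For a sequence of signs $\tau$, let $f_\tau=\sum_m\theta_m\sum_{j\in J_m}\tau_je_j/\sigma_j$ and $g_\tau=T_\mu f_\tau$. Then $|g_\tau|\le\|f_\tau\|_K\le1/2$. Under $\rho_{g_\tau}$ we have $D(\lambda)\le\min\{1,\lambda\}\|f_\tau\|_K^2$, so $\rho_{g_\tau}\in\mathcal P_\beta$.

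Estimate $\tau_j$, for $j\in J_m$, by the sign of $\langle\hat f_{l_m},\varphi_j\rangle$. Let $q_m(\tau)\in[0,1]$ be the expected fraction of wrong signs in $J_m$. Then
\[
l_m\,\E\|\hat f_{l_m}-g_\tau\|_2^2\ge l_m\,m\,\theta_m^2\,q_m(\tau)=m\,q_m(\tau)/16 .
\]
By (\ref{kl}), two sign sequences that differ at one $j\in J_m$ give samples with $l_m$ labels whose divergence is at most $1/3$. By Pinsker's inequality, their total variation distance is at most $1/2$. So $q_m$ has mean at least $1/4$ when the signs are independent and uniform. Fatou's lemma, applied to $1-q_m$, gives a $\tau$ with $\limsup_mq_m(\tau)\ge1/4$. $\blacksquare$

\section{Examples}\label{section5}

In this section the constants implied by $\asymp$ and $O(\cdot)$ may depend on the kernels and on $\beta$. By Theorem \ref{theorem1}, each value of $r_l$ below is a lower bound on the minimax rate for all $u$, and is the minimax rate when $l+u\ge l^{1/\beta}$.

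\subsection{Separate capacities do not determine the rate}

On $\X=[-1,1]$, write $x_+=\max\{x,0\}$ and take
\[
K(x,t)=\tfrac12\big(1+\min\{x_+,t_+\}\big),\qquad w^{(1)}=K,\qquad w^{(2)}(x,t)=K(-x,-t).
\]
All three kernels have infinite rank. The two outer kernels are reflections of each other, so the covering numbers in Assumption \ref{capacity} are identical for the two pairs.

The function $w^{(2)}_t$ is constant for $t\ge0$, and $K_t$ is constant for $t<0$. Thus $\rk(w^{(2)},K)\le2$ and $r_l\le2/l$.

For $w^{(1)}$, let $\mu$ be uniform on $[0,1]$. Then $T_\mu T_\mu^*$ is the cube of the integral operator of $K$. That operator dominates half of the Brownian covariance operator, whose eigenvalues have order $j^{-2}$. So $\sigma_j(T_\mu)\ge c_1j^{-3}$ for some $c_1>0$. Proposition \ref{prop-tail} gives $\Delta_k/(k+1)\ge\sigma_{2k+1}(T_\mu)$, and therefore $r_l$ is at least of order $l^{-6\beta/(6\beta+1)}$.

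\subsection{Linear and Gaussian kernels}

Let $\X\subset\mathbb R^d$ have nonempty interior. The experiments in \cite{tao} use three pairs. In two of them one kernel is linear and the other is Gaussian. Gaussian sections at distinct points are linearly independent, so the joint rank is $d$. These two models have rate $1/l$, but their hypothesis spaces have dimension at most $d$. In the third pair both kernels are Gaussian, and the joint rank is infinite.

\begin{theorem}\label{theorem3}
If $\X\subset\mathbb R^d$ has nonempty interior and $w,K$ are Gaussian kernels of any fixed widths, then
\[
r_l\asymp\frac1l\Big(\frac{\log l}{\log\log l}\Big)^d\qquad(l\to\infty).
\]
\end{theorem}
{\bf Proof}: Write $w(x,t)=e^{-\gamma\|x\|^2}e^{-\gamma\|t\|^2}e^{2\gamma x^Tt}$, and expand the last factor to degree $j-1$. This approximates every $w_t$ uniformly by an element of one space $U$ of dimension at most $j^d$. Taking $V=\{0\}$, we get
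\begin{equation}\label{gauss-upper}
\Delta_{j^d}\le C_1^j/j!\,.
\end{equation}

For the converse, let $j\ge2$. The set $\X$ contains a product grid of $N=j^d$ points with spacing $\delta=c_0/j$, where $c_0\in(0,1]$ is fixed. We bound the least eigenvalue of a Gaussian kernel matrix on this grid, starting with one dimension. For $\alpha\in\mathbb R^j$, let $Q(z)=\sum_{i=0}^{j-1}\alpha_iz^i$. If $Z$ is normal with mean $0$ and variance $2\gamma$, then
\[
\sum_{i,i'}\alpha_i\alpha_{i'}e^{-\gamma\delta^2(i-i')^2}=\E|Q(e^{\mathrm i\delta Z})|^2\ge c_2\int_0^1|Q(e^{\mathrm i\delta\xi})|^2d\xi .
\]
For $\xi\in[0,1/j]$, the nodes $z_i=e^{\mathrm i\delta(\xi+i/j)}$, $0\le i<j$, are at least $\delta/(2j)$ apart. The coefficient vectors of their Lagrange polynomials have $\ell^1$ norm at most $(4j/\delta)^j$. Hence
\[
\|\alpha\|^2\le j(4j/\delta)^{2j}\sum_i|Q(z_i)|^2 .
\]
Integrating over $\xi\in[0,1/j]$ shows that the least eigenvalue is at least $j^{-C_2j}$.

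The matrices $\mathbf W,\mathbf K$ of $w,K$ on the grid are $d$-fold tensor powers of matrices of this kind. If $\mu$ is uniform on the grid, then $T_\mu T_\mu^*$ has matrix $N^{-3}\mathbf{WKW}$. By Proposition \ref{prop-tail},
\begin{equation}\label{gauss-lower}
\Delta_{j^d-1}\ge\sigma_N(T_\mu)\ge j^{-C_3j}.
\end{equation}

Let $j=\lceil A\log l/\log\log l\rceil$ with $l$ large. If $A$ is a large constant, (\ref{gauss-upper}) gives $r_l\le(j^d+1)/l$. If $A$ is a small constant, (\ref{gauss-lower}) gives $(\Delta_k/(k+1))^{2\beta}\ge l^{-1/2}$ for all $k<j^d$, so $r_l\ge j^d/l$. $\blacksquare$

\subsection{Convolution kernels}

Let $\X$ be a flat torus, embedded in Euclidean space, and let $w(x,t)$ and $K(x,t)$ depend only on $x-t$. Let $(\omega_j)$ and $(\kappa_j)$ be the absolute values of their Fourier coefficients, each list sorted in nonincreasing order. Under the uniform marginal, the two kernels interact frequency by frequency. If their spectra are disjoint, then $L_w\HK=\{0\}$ for that marginal. The next result shows that the minimax rate does not depend on this alignment.

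\begin{theorem}\label{theorem4}
For convolution kernels on a torus, suppose that $\omega_j\asymp j^{-\alpha_w}$ and $\kappa_j\asymp j^{-2\alpha_K}$, with $\alpha_w>1$ and $\alpha_K>1/2$. Put $\alpha=\alpha_w+\alpha_K$. Then, whichever frequencies carry these coefficients,
\[
\Delta_k\asymp k^{1-\alpha}\quad(k\ge1),\qquad r_l\asymp l^{-2\alpha\beta/(2\alpha\beta+1)}.
\]
\end{theorem}
{\bf Proof}: For the upper bound we work over $\mathbb C$. Let $\chi_\xi$ be the characters and $\hat w(\xi)$ the Fourier coefficients of $w$. For a marginal $\mu$, let $A:\ell^2\to L^2_\mu$ send the $\xi$-th basis vector to $|\hat w(\xi)|^{1/2}\chi_\xi$. Deleting the $j$ largest coefficients leaves an operator of squared Hilbert--Schmidt norm $\sum_{i>j}\omega_i$. So $j\sigma_{2j}(A)^2\le\sum_{i>j}\omega_i$, and $\sigma_j(A)=O(j^{-\alpha_w/2})$.

The same construction for $K$ gives an operator $A'$ with $\sigma_j(A')=O(j^{-\alpha_K})$. The restriction map $J:\HK\to L_\mu^2$ has the same singular values, because $JJ^*=A'A'^*$. Now $T_\mu=A\Theta A^*J$ for a diagonal unitary $\Theta$. By (\ref{weyl}), $\sigma_j(T_\mu)=O(j^{-\alpha})$ uniformly in $\mu$. Proposition \ref{prop-converse} gives $\Delta_k=O(k^{1-\alpha})$.

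For the lower bound, let $\nu$ be the uniform measure, and let $v(t)$ be either $w_t\in L^2_\nu$ or $K_t\in\HK$. The nonzero eigenvalues of $\int v\otimes v\,d\nu$ are $\omega_j^2$ or $\kappa_j$, respectively. Let $\gamma$ be their sum over $j>4k$. Choose $4k+1$ points whose images under $v$ span maximal volume. By (\ref{pca}) and the argument of Lemma \ref{lemma-volume}(ii), each image has squared distance at least $\gamma$ from the span of the others. This property passes to subsets. It also passes to translates of the points, since $\langle v(t),v(t')\rangle$ depends only on $t-t'$.

Let $\dim U\le k$. We claim that the set $\{t:\dist(v(t),U)^2<\gamma/8\}$ has measure less than $1/2$. Otherwise, averaging over translations shows that it contains $2k+1$ points $t_i$ of some translate. By (\ref{pca}) and Lemma \ref{lemma-volume}(i),
\[
\sum_{i=1}^{2k+1}\dist(v(t_i),U)^2\ge\gamma\sum_{j=k+1}^{2k+1}\frac{2k+2-j}{2k+1}=\gamma\,\frac{(k+1)(k+2)}{2(2k+1)}\ge(2k+1)\frac\gamma8,
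\]
which is a contradiction.

Given $U,V$ as in (\ref{width}), apply the claim to both kernels. Some $t$ lies outside both exceptional sets. Therefore
\[
\Delta_k\ge\frac18\Big(\sum_{j>4k}\omega_j^2\Big)^{1/2}\Big(\sum_{j>4k}\kappa_j\Big)^{1/2}\asymp k^{1-\alpha}.
\]
Minimizing $k/l+k^{-2\alpha\beta}$ gives the order of $r_l$. $\blacksquare$

\section{Conclusion}\label{section6}

Under the approximation condition alone, the joint width gives a lower bound for regression with any pair of continuous inner and outer kernels. LFK attains it in expectation when $l+u\ge l^{1/\beta}$, and in that range the joint rank decides whether the rate is $O(l^{-1})$. Some questions are not settled here. For $\beta<1$, our bounds do not meet when $(l+u)^{-\beta}$ is much larger than $r_l$. We have not determined the dependence on the confidence level. The marginals used for Theorem \ref{theorem1} are discrete, and faster rates may hold if the marginal is required to have a bounded density.

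\begin{thebibliography}{99}

\bibitem{azoury} K.S. Azoury, M.K. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, Mach. Learn. 43 (2001) 211--246.

\bibitem{blanchard} G. Blanchard, N. M\"ucke, Kernel regression, minimax rates and effective dimensionality: beyond the regular case, arXiv:1611.03979, 2016.

\bibitem{caponnetto} A. Caponnetto, E. De Vito, Optimal rates for the regularized least-squares algorithm, Found. Comput. Math. 7 (2007) 331--368.

\bibitem{edmonds} J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications, Gordon and Breach, 1970, pp. 69--87.

\bibitem{forster} J. Forster, M.K. Warmuth, Relative expected instantaneous loss bounds, J. Comput. System Sci. 64 (2002) 76--102.

\bibitem{gill} R.D. Gill, B.Y. Levit, Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, Bernoulli 1 (1995) 59--79.

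\bibitem{gong} T. Gong, Z. Xu, H. Chen, Generalization analysis of Fredholm kernel regularized classifiers, Neural Comput. 29 (2017).

\bibitem{gyorfi} L. Gy\"orfi, M. Kohler, A. Krzy\.zak, H. Walk, A Distribution-Free Theory of Nonparametric Regression, Springer, 2002.

\bibitem{ismagilov} R.S. Ismagilov, On $n$-dimensional diameters of compacts in a Hilbert space, Funct. Anal. Appl. 2 (1968) 125--132.

\bibitem{janz} D. Janz, A. Akhavan, A.B. Tsybakov, Maximum effective dimension and information gain, arXiv:2608.24450, 2026.

\bibitem{lovasz} L. Lov\'asz, Singular spaces of matrices and their application in combinatorics, Bol. Soc. Brasil. Mat. 20 (1989) 87--99.

\bibitem{mourtada} J. Mourtada, T. Va\v{s}kevi\v{c}ius, N. Zhivotovskiy, Distribution-free robust linear regression, arXiv:2102.12919, 2021.

\bibitem{naor} A. Naor, P. Youssef, Restricted invertibility revisited, in: A Journey Through Discrete Mathematics, Springer, 2017.

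\bibitem{que1} Q. Que, M. Belkin, Inverse density as an inverse problem: the Fredholm equation approach, in: Advances in Neural Information Processing Systems 26, 2013.

\bibitem{que2} Q. Que, M. Belkin, Y. Wang, Learning with Fredholm kernels, in: Advances in Neural Information Processing Systems 27, 2014.

\bibitem{shs} I. Steinwart, D. Hush, C. Scovel, Optimal rates for regularized least squares regression, in: Conference on Learning Theory, 2009.

\bibitem{takhanov} R. Takhanov, On the intrinsic dimensions of data in kernel learning, arXiv:2601.16139, 2026.

\bibitem{tao} Y. Tao, P. Yuan, B. Song, Error analysis of regularized least-square regression with Fredholm kernel, arXiv:1611.06670, 2016.

\bibitem{tsybakov} A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

\bibitem{vaaler} J.D. Vaaler, A geometric inequality with applications to linear forms, Pacific J. Math. 83 (1979) 543--553.

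\bibitem{vovk} V. Vovk, Competitive on-line statistics, Int. Stat. Rev. 69 (2001) 213--248.

\bibitem{weaver} N. Weaver, Linear and matrix generalizations of some combinatorial min-max theorems, arXiv:2605.30048, 2026.

\bibitem{zhai} R. Zhai, R. Pukdee, R. Jin, M.-F. Balcan, P. Ravikumar, Spectrally transformed kernel regression, in: International Conference on Learning Representations, 2024, arXiv:2402.00645.

\end{thebibliography}

\end{document}
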